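\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\cstar}{C^{*}}
\newcommand{\phat}{\hat p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cert}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bfseries A prior-free certificate of train--test contamination\\
and the exact limit of blind detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Evaluating a model on data it was fitted to is a common form of leakage. Tests that
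control false accusations rely on clean reference data, planted canaries, a memorized
ordering, or an external ceiling on performance. We show that the dependence which
fitting creates between the rows of an evaluation table can replace all of these. For
every positive semidefinite kernel $k\le1$ and every i.i.d.\ sample,
$\E\prod_{i<j}(1-k(Z_i,Z_j))\le1$. The product therefore gives a finite-sample test
that is valid for every honestly evaluated model, however accurate or miscalibrated.
When the $n$ evaluation rows come from the $N$ training rows of a nearly stationary
model, its logarithm is at least of order $(n/N)^2D$, where $D$ is an effective
dimension. For multiclass softmax networks it needs only predicted probabilities and
labels. A second certificate shows that in-sample ridge logistic regression is either
exposed or reports its concordance and net benefit to within $O(n^{-1/2})$, for every
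distribution and dimension. Finally, for linear leaks in the high-dimensional binormal
model we determine exactly the evidence available to any prior-free method, and show
that the product attains it. Uniform contamination falls into three regimes. It becomes
detectable precisely when the reported concordance exceeds the true Bayes ceiling,
which the auditor does not need to know.
\end{abstract}

\section{Introduction}

Failure to separate training from evaluation data is among the most frequently
documented kinds of leakage \cite{kapoor}. It is also hard to prove after the fact,
because an excellent score may simply mean an excellent model.

Existing tests settle this ambiguity with outside help. Tracing and dataset inference
compare the suspect data with reference samples from the same population
\cite{dwork,maini}, and recent information limits for contamination audits assume
matched clean controls \cite{shihab}. The test of Oren et al.\ \cite{oren} needs the
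model to have memorized the order of the examples. Zhang et al.\ \cite{zhang} argue that
the false-positive rate of membership inference cannot be bounded in practice, since
one cannot sample from the null hypothesis; they recommend canaries, watermarks or
extraction. Talwar \cite{talwar} shows that the true score of an unconstrained
predictor cannot be estimated from its outputs on a possibly contaminated sample unless
the population is close to having small support.

Jacobs \cite{jacobs} asked what an auditor can conclude with no outside help. He showed
that every calibrated law of a prediction--outcome pair belongs to some honest model,
and concluded that broad calibrated leakage can be recognized only against a supplied
ceiling on discrimination. He also proposed that undetectable leakage is too small to
matter. His analysis treats the rows as independent draws. This is appropriate for a
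leaked feature, but fitting acts differently: it makes the errors on different rows
cancel one another.

Our question is therefore: \emph{how much evidence of contamination does a single
unordered table contain, when any model on any population counts as an honest
explanation?}

\paragraph{Contributions.}
(i) A product inequality that turns any bounded kernel into a finite-sample test with
no assumption on the law of a row (Section~\ref{sec:valid}). (ii) A distribution-free
power theorem for models trained to approximate stationarity, including tests that use
outputs alone (Section~\ref{sec:hide}). (iii) A proof that in-sample ridge logistic
regression is either detected or harmless (Section~\ref{sec:hide}). (iv) The exact
limit of prior-free detection in the binormal model, attained by the product, and the
resulting trichotomy (Section~\ref{sec:tri}).

\section{Framework}
\label{sec:frame}

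\paragraph{Setup.}
The auditor holds a \emph{table} of rows $Z_1,\dots,Z_n$, $n\ge2$. A row contains a
prediction $\phat_i$ and an outcome $y_i$, and may contain covariates $x_i$. The auditor
may also hold side information $\Theta$, such as published coefficients. We call a
statistic \emph{output-only} if it uses nothing but the pairs $(\phat_i,y_i)$. As in
\cite{jacobs}, $\cstar$ is the concordance, and the net benefit at threshold $\tau$ is
\[
\mathrm{NB}(\tau)=\Prob(\phat\ge\tau,\,y=1)-\tfrac{\tau}{1-\tau}\,\Prob(\phat\ge\tau,\,y=0).
\]

\paragraph{Honest tables.}
A table is \emph{honest} if its rows are i.i.d.\ conditionally on some $\sigma$-algebra
with respect to which $\Theta$ is measurable. The law of a row is unrestricted. Any
model evaluated on a fresh i.i.d.\ sample gives an honest table, whatever its accuracy,
its calibration, or the shift between its training and evaluation populations.

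\paragraph{Certificates.}
A \emph{certificate} is a statistic $\cert\ge0$ with $\E\cert\le1$ for every honest
table, that is, an e-value for this null hypothesis \cite{ramdas}. We call $\log\cert$
the \emph{evidence}. A test is \emph{prior-free} of level $\alpha$ if it rejects every
honest table with probability at most $\alpha$. By Markov's inequality, rejecting when
$\cert\ge1/\alpha$ is such a test. Conversely, the rejection indicator of such a test,
divided by $\alpha$, is a certificate. Averages of certificates are certificates.

\section{The validity result}
\label{sec:valid}

Two independent draws from the same law have a nonnegative expected inner product,
whatever their mean. The next theorem turns this fact about one pair into a statement
about all pairs at once.

\begin{theorem}[Product certificate]
\label{thm:product}
Let $k$ be a measurable, symmetric, positive semidefinite kernel with $k(z,z)\le1$ for
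all $z$. It may depend on $\Theta$. Then
\[
\cert_k=\prod_{1\le i<j\le n}\bigl(1-k(Z_i,Z_j)\bigr)
\]
is a certificate.
\end{theorem}

\begin{proof}
After conditioning, $k$ is fixed and the rows are i.i.d. Write $k_{ij}=k(Z_i,Z_j)$.
Positive semidefiniteness gives $|k|\le1$, so $\cert_k\ge0$. For bounded measurable
$\phi$,
\begin{equation}
\label{eq:pos}
\E[k_{12}\,\phi(Z_1)\phi(Z_2)]\ge0,
\end{equation}
because the left side is the limit of
$M^{-2}\,\E\sum_{i,j\le M}k_{ij}\phi(Z_i)\phi(Z_j)\ge0$ along an infinite i.i.d.\
sequence. Put $F(u)=\E\prod_{i<j}(1-uk_{ij})$ for $u\in[0,1]$. By symmetry,
\[
F'(u)=-\binom n2\,\E\Bigl[k_{12}\,\phi(Z_1)\phi(Z_2)\prod_{3\le i<j\le n}(1-uk_{ij})\Bigr],
\qquad \phi(z)=\prod_{j=3}^n\bigl(1-uk(z,Z_j)\bigr).
\]
Given $Z_3,\dots,Z_n$, the function $\phi$ is fixed and the remaining product is a
nonnegative constant. Hence $F'\le0$ by \eqref{eq:pos}, and $F(1)\le F(0)=1$.
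\end{proof}

The test needs no centering, variance estimate or sample from the null hypothesis. To
use it, one looks for a kernel whose off-diagonal values fitting has pushed below zero.

\section{What fitting cannot hide}
\label{sec:hide}

Call a map $g$ from rows to a Hilbert space \emph{balanced} if it sums to zero over the
training set. Standard learners have balanced maps that the auditor can compute without
knowing the training set or the strength of the penalty. Proofs for this section are in
Appendix~\ref{app:proofs}.

\begin{lemma}[Balance]
\label{lem:balance}
The following maps are balanced.
\begin{enumerate}
\item[(i)] For a stationary point $\theta$ of $\sum_j\ell(\theta;x_j,y_j)+\kappa|\theta|^2$,
with $\ell$ differentiable: the gradient $\nabla\ell(\theta;x,y)$ projected onto
$\theta^\perp$. For an $\ell_1$ penalty, keep the coordinates where $\theta$ is nonzero
and project onto $(\sgn\theta)^\perp$.
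\item[(ii)] \textup{(Output-only.)} For a network of any architecture with output
$\phat=\mathrm{softmax}(A\varphi(x)+b)$ on $K\ge3$ classes, stationary in $(A,b)$ for
cross-entropy with any weight decay: $g=rl^\top-lr^\top$. Here $r=e_y-\phat$, and $l$ is
the vector $\log\phat$ centered to have coordinate sum zero.
\item[(iii)] \textup{(Output-only.)} For a predictor that reports the training event
rate in each cell of a partition, as trees, binning and isotonic regression do:
$g=(y-\phat)e_{\phat}$, where the $e_p$ are orthonormal.
\end{enumerate}
\end{lemma}

For $\lambda>0$, let $\tilde g$ be $\sqrt\lambda\,g$ projected onto the unit ball, and
set $k_\lambda(z,z')=\langle\tilde g(z),\tilde g(z')\rangle$. Theorem~\ref{thm:product}
applies to $k_\lambda$. If $g_1,\dots,g_N$ are the values of $g$ on the training set,
not all zero, define
\[
T=\sum_j|g_j|^2,\qquad
D=\min\Bigl\{\frac{T^2}{\sum_{i,j}\langle g_i,g_j\rangle^2},\ \frac{T}{\max_j|g_j|^2}\Bigr\}\in[1,N].
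\]
The \emph{effective dimension} $D$ equals $d$ for vectors of equal length spread
isotropically over $d$ dimensions.

\begin{theorem}[Power and the birthday limit]
\label{thm:power}
Fix any training set of $N\ge4$ rows and any fitted model. Let the table consist of $n$
training rows drawn uniformly without replacement, and put $q=n(n-1)/(N(N-1))$.
\begin{enumerate}
\item[(a)] If $|\sum_jg_j|^2\le T/2$, then for every $\lambda\in[D/(8T),D/(4T)]$,
\[
\Prob\bigl(\log\cert_{k_\lambda}\ge qD/128\bigr)\ge1-C/\sqrt{qD},
\]
where $C$ is an absolute constant.
\item[(b)] If $n\le N/2$, every prior-free test of level $\alpha$ has power at most
$\alpha e^{n^2/N}$.
\end{enumerate}
\end{theorem}

Independent centered vectors satisfy $\E|\sum_j g_j|^2=\E T$. Part (a) therefore asks
only that training remove half of the sampling noise; exact stationarity is not needed.
When $D$ is of order $N$, the two parts locate the detection threshold at
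$n\asymp\sqrt N$, a vanishing fraction of the training set.

A few dominant directions can make $D$ small. For in-sample evaluation there is a second
certificate, which has no tuning parameter and is invariant under linear changes of
coordinates. Let $g$ take values in $\R^d$, and let $\rho$ be the rank of
$g(Z_1),\dots,g(Z_n)$. Define the cost of balancing these vectors by reweighting,
\[
J=\inf\Bigl\{\tfrac12\sum_i(c_i^2-1-\log c_i^2):\ c_i>0,\ \sum_ic_i\,g(Z_i)=0\Bigr\},
\]
with $J=\infty$ if there are no such weights. Computing $J$ is a convex program.

\begin{theorem}[Rank certificate]
\label{thm:rank}
$\cert_{\mathrm{rank}}=\exp(\rho/6-7J)$ is a certificate. In particular, i.i.d.\ vectors
with any law sum to zero while spanning at least $\rho_0$ dimensions with probability at
most $e^{-\rho_0/6}$.
\end{theorem}

The rank governs both the evidence and the room for overfitting. This gives a setting
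in which the link between detectability and consequence proposed in \cite{jacobs} is a
theorem.

\begin{corollary}[Detected or harmless]
\label{cor:harm}
Let $(x_i,y_i)$ be i.i.d.\ from any law on $\R^d\times\{0,1\}$ with class probabilities
$\pi_0,\pi_1>0$. Fit a logistic regression with a ridge penalty of any strength, possibly
tuned on these data, and evaluate it on the same data. Take $g$ from
Lemma~\ref{lem:balance}(i), applied to the slope coefficients. With probability at least
$1-\delta$, the reported and population performance of the fitted model satisfy
\[
|\widehat{\cstar}-\cstar|\le\frac{2\varepsilon}{\pi_0\pi_1},\qquad
|\widehat{\mathrm{NB}}(\tau)-\mathrm{NB}(\tau)|\le\frac{\varepsilon}{1-\tau}
\quad\text{for all }\tau\in(0,1),
\]
whenever $\widehat{\cstar}$ is defined. Here
$\varepsilon=C\sqrt{(\log\cert_{\mathrm{rank}}+\log(2/\delta))/n}$ and $C$ is an absolute
constant. If the audit passes at level $\alpha$, then
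$\varepsilon\le C\sqrt{\log(2/(\alpha\delta))/n}$, whatever the dimension.
\end{corollary}

Even a single column of risks for a binary outcome carries evidence.

\begin{proposition}[Scalar certificate]
\label{prop:scalar}
Let $n\ge5$, $r_i=y_i-\phat_i$, $S=\sum_ir_i$ and $V=\sum_i(r_i-S/n)^2$. Then
$\frac13\sqrt V\,\bigl(\frac{\sin(\pi S/4)}{\pi S/4}\bigr)^2$ is an output-only
certificate.
\end{proposition}

A logistic model with an unpenalized intercept has $S=0$ in sample, as does any model
logistically recalibrated on the evaluation set. The certificate then equals
$\sqrt V/3$. At the cohort size and prevalence of \cite{jacobs} this would be about $30$.

\section{The trichotomy}
\label{sec:tri}

We now ask whether any other method could do better. We use the binormal model, in
which the ceiling on discrimination is explicit.

Let the $y_i$ be fair coins and $x_i=(2y_i-1)z_i$, where $z_i=\mu+\epsilon_i$,
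$\epsilon_i\sim N(0,I_d)$ and $\mu\sim N(0,a^2I_d/d)$. The model ranks patients by
$\langle\theta,x\rangle$, with
\begin{equation}
\label{eq:leak}
\theta=\frac{m_0}{a^2}\,\mu+\frac1d\sum_{i=1}^n(m_i-m_0)\,\epsilon_i+\sqrt{\kappa/d}\;\xi,
\qquad \kappa=1-\frac{m_0^2}{a^2}-\frac1d\sum_{i=1}^n(m_i-m_0)^2 .
\end{equation}
Here $0\le m_0<a$, $\xi\sim N(0,I_d)$, and the $m_i$ are copies of a bounded random
variable $m$. The variables $y_i,\epsilon_i,m_i,\mu,\xi$ are independent. The three terms
of \eqref{eq:leak} are learned signal, leakage from the evaluation rows, and other noise.
We keep $a$, $m_0$ and the law of $m$ fixed and let $n,d\to\infty$ with $n=o(d)$, so that
eventually $\kappa>0$.

Write $\Phi$ for the standard normal distribution function. In the limit, the Bayes
ceiling is $\cstar_{\max}=\Phi(\sqrt2\,a)$ and the model achieves $\Phi(\sqrt2\,m_0)$ on
new patients. The table reports $\E\Phi((m_1+m_2)/\sqrt2)$.

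The auditor sees $\theta$ and all $(x_i,y_i)$. Let $s_i=\langle z_i,\theta\rangle/|\theta|$
and let $W_i$ be the component of $z_i$ orthogonal to $\theta$. The limiting law of $s_i$
is that of $s$, the sum of $m$ and an independent standard normal. For measurable
$w:\R\to[-1,1]$ define
\[
\mathcal F(w)=\bigl(\E[w(s)m]\bigr)^2-a^2\bigl(\E w(s)\bigr)^2-\tfrac12\bigl(\E[w(s)^2]\bigr)^2 .
\]

\begin{theorem}[Exact limit of prior-free detection]
\label{thm:exact}
Let $n^2/d\to t\in(0,\infty)$. The functional $\mathcal F$ has a maximizer $w$. Put
\[
\mathcal I=\frac t2\,\mathcal F(w),\qquad
k(Z_i,Z_j)=w(s_i)\,w(s_j)\,\frac{\langle W_i,W_j\rangle}{|W_i|\,|W_j|},
\]
with $0/0=0$. Under the contaminated law:
\begin{enumerate}
\item[(a)] $\log\cert_k\Rightarrow N(\mathcal I,\sigma^2)$, where
$\sigma^2=\frac t2(\E[w(s)^2])^2\le2\mathcal I$;
\item[(b)] for every sequence of certificates $\cert'$ and every $c>0$,
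$\ \limsup\Prob(\cert'\ge c\,\cert_k)\le1/c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (b) is an asymptotic form of the
optimality enjoyed by the numeraire e-variable \cite{larsson}. Applied to a prior-free
test of level $\alpha$, it bounds the power by $\Prob(\cert_k>x)+\alpha x+o(1)$ for every
$x>0$. So for fixed $\eta\in(0,1)$ and large $\mathcal I$, the product test has power near
one at level $e^{-(1-\eta)\mathcal I}$, while every prior-free test has power near zero
at level $e^{-(1+\eta)\mathcal I}$.

\begin{corollary}[Three regimes]
\label{cor:tri}
\textup{(i)} Suppose $m\ge0$ is constant, and put $\nu=m^2-a^2$. Then $\mathcal I$ is
given by Table~\ref{tab:tri}. If $\nu\le0$, the contaminated table is exactly honest in
law, so no prior-free test has power above its level.
\textup{(ii)} If $m$ is not constant, then $\mathcal I>0$.
\end{corollary}

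\begin{table}[ht!]
\centering
\caption{Uniform contamination, with $t=\lim n^2/d$. The reported concordance exceeds
the true ceiling exactly when $\nu>0$.}
\label{tab:tri}
\vspace{0.2cm}
\begin{tabular}{@{}lllll@{}}
\toprule
Regime & Range & $w^2$ & Evidence $\mathcal I$ & Best honest explanation\\
\midrule
Invisible & $\nu\le0$ & $0$ & $0$ & exact, by a shifted mean\\
Dispersive & $0<\nu\le1$ & $\nu$ & $t\nu^2/4$ & a Gaussian population\\
Birthday & $\nu>1$ & $1$ & $t(2\nu-1)/4$ & $W$ takes about $d/(\nu-1)$ values\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The ceiling need not be supplied.}
For constant $m>0$, the risks with log-odds $2m\langle\theta,x\rangle/|\theta|$ are
asymptotically calibrated on the table and have no deterministic subgroup. This is the
broad calibrated class of \cite{jacobs}. The proof of Theorem~\ref{thm:exact}(a) shows
that any constant $w$ with $0<w^2<2\nu$ yields evidence with limiting mean a positive
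multiple of $t$ and variance of order $t$. One fixed average over
$w^2\in\{1,\frac12,\frac14,\dots\}$ therefore detects every $\nu>0$, with limiting power
tending to one as $t$ grows. With coefficients and covariates, but without knowing $a$,
the auditor flags the same uniform leaks as one who was told $\cstar_{\max}$.

\paragraph{A concrete learner.}
The nearest-centroid rule takes $\theta$ proportional to the mean of $z$ over $N$
training rows. Let $d/N=\gamma$. If the evaluation rows are among the training rows,
\eqref{eq:leak} holds with $m=\sqrt{a^2+\gamma}$ and $m_0=a^2/m$. Then $\nu=\gamma$, and
\[
\mathcal I=\Bigl(\lim\frac{n^2}{N}\Bigr)\times
\begin{cases}\gamma/4,&\gamma\le1,\\ 1/2-1/(4\gamma),&\gamma\ge1.\end{cases}
\]
The regime changes when features outnumber training rows. If each evaluation row is a
training row independently with a fixed probability strictly between $0$ and $1$, then
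$m$ takes two values, and Corollary~\ref{cor:tri}(ii) shows that the overlap is
detectable.

\paragraph{Invisible leaks can matter.}
Adding independent Gaussian noise to the fully contaminated centroid can bring it to
$m=a$ and $m_0=a^3/(a^2+\gamma)$. For $a=1$ and $\gamma=4$, the model reports
$\cstar\approx0.92$, achieves about $0.61$, and is exactly invisible. The conclusion of
Corollary~\ref{cor:harm} therefore does not extend to all learners.

\section{Methods}

\paragraph{The test.}
Choose $g$ from Lemma~\ref{lem:balance} according to the access available, compute the
Gram matrix of the $g(Z_i)$, and form
\[
\cert=\sum_{j\in\mathbb Z}\frac{\cert_{k_{2^j}}}{3(1+|j|)^2}.
\]
Report contamination if $\cert\ge1/\alpha$. The weights sum to less than one, and terms
may be omitted. The dyadic grid always meets the interval in
Theorem~\ref{thm:power}(a), so $D$ and $T$ need not be known.

\paragraph{Pilot rows and folds.}
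A subset of rows chosen in advance may be used to rescale or whiten $g$, because the
remaining rows are conditionally i.i.d. Pooled out-of-fold predictions need not form an
honest table. Each fold does if folds are assigned independently of the data, so the
certificates of the folds should be averaged.

\section{Discussion}

The impossibility theorem of \cite{jacobs} concerns the law of one row. Contamination
also changes the joint law of pairs of rows, and honest sampling constrains that law
whatever the population. An honest explanation can imitate positive dependence at no
cost, by moving its unknown mean. It can imitate negative dependence by using a finite
population, but must then account for the absence of repeats. The two conditions on $k$
in Theorem~\ref{thm:product} answer these two devices, and Theorem~\ref{thm:exact} shows
that in the binormal model no other device does better.

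\paragraph{Testing independence.}
Suspicion of data that fit too well goes back at least to Fisher \cite{fisher}. The gap
between exchangeable and i.i.d.\ samples is studied in \cite{diaconis,vovk}, and
Theorem~\ref{thm:power}(b) is the sampling argument of \cite{diaconis}. The closest
predecessor is Hutter \cite{hutter}, who tests independence of shuffled data from counts
of duplicates, also motivated by contamination. He proves that tests invariant under
relabeling of the sample space are powerless when all rows are distinct. Our tests use
the geometry of the residuals and need no duplicates.

\paragraph{Origins of the tools.}
Comparing a summed gradient with its sampling noise has been used for early stopping
\cite{mahsereci}. Off-diagonal sums underlie estimates of attainable accuracy from about
$\sqrt d$ samples \cite{kong}. Symmetries of a network are known to constrain its
gradients \cite{kunin}. Interpolating the strength of a pair interaction is standard in
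statistical mechanics; related bounds are Mermin's for plasmas \cite{mermin} and the
birthday inequalities for hard spheres \cite{perkins}. Theorem~\ref{thm:rank} rests on
the theorem of Wagner and Welzl \cite{wagner}, and Proposition~\ref{prop:scalar} on
Esseen's Fourier method \cite{esseen}. We know of no earlier statement of
Theorem~\ref{thm:product}, \ref{thm:rank} or \ref{thm:exact}.

\section{Limitations}

A leaked feature that leaves the rows i.i.d.\ remains invisible, as \cite{jacobs} shows.
A large certificate refutes fresh i.i.d.\ sampling. Attributing it to contamination
presumes that the table was not balanced, deduplicated or otherwise curated as a whole.
Theorem~\ref{thm:power}(a) needs approximate balance and large $qD$, and its constants
are not optimized. For a continuous scalar risk our output-only result covers in-sample
evaluation only. Exact optimality is proved for the model \eqref{eq:leak}, with
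coefficients and covariates visible. We report no experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
(i) At stationarity the summed gradient is a multiple of $\theta$. Under an $\ell_1$
penalty, its restriction to the active coordinates is a multiple of $\sgn\theta$.

(ii) Let $G=\sum_j(r_jl_j^\top-l_jr_j^\top)$. This matrix is antisymmetric, and $G\one=0$
because $r_j,l_j\perp\one$. The path $(e^{uG}A,e^{uG}b)$ preserves the weight decay. The
gradient of the loss in the logits is $-r_j$, and the logits differ from $l_j$ by a
multiple of $\one$. Differentiating at $u=0$ gives
$0=\sum_jr_j^\top Gl_j=\frac12\|G\|_F^2$.

(iii) The residuals sum to zero in each cell, hence on each level set of $\phat$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) We may assume $qD\ge1$. Write $\lambda=cD/T$ with $c\in[\frac18,\frac14]$, and let
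$K=(k_{ij})$ be the $N\times N$ matrix $\lambda\langle g_i,g_j\rangle$. The hypotheses give
\[
\tr K=cD,\quad \one^\top K\one\le cD/2,\quad \max_ik_{ii}\le c,\quad
\|K\|_{\mathrm{op}}^2\le\|K\|_F^2\le c^2D .
\]
In particular, projection onto the unit ball changes none of these vectors. Put
$h_{ij}=k_{ij}+k_{ij}^2$, and let $U$ be the sum of $h_{ij}$ over unordered pairs in the
table. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we have
$\log\cert_{k_\lambda}\ge-U$. Also
\[
\E U=q\sum_{i<j}h_{ij}\le q\bigl(-cD/4+c^2D/2\bigr)\le-cqD/8 .
\]
Let $q_l$ be the probability that $l$ specified rows are all selected. Then $q_2=q$,
$q_4\le q_3\le q^{3/2}$ and $q_4\le q^2$. Put $A=\sum_{i<j}h_{ij}^2$ and
$B=\sum_i(\sum_{j\ne i}h_{ij})^2$. Sorting pairs of pairs by their overlap,
\[
\Var U=(q-2q_3+q_4)A+(q_3-q_4)B+(q_4-q^2)\Bigl(\sum_{i<j}h_{ij}\Bigr)^2\le qA+q^{3/2}B .
\]
Since $|h_{ij}|\le\frac54|k_{ij}|$, we have $A\le c^2D$. Next,
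$\sum_{j\ne i}h_{ij}=(K\one)_i-k_{ii}+\sum_{j\ne i}k_{ij}^2$. As vectors in $i$, these
three terms have squared norms at most
\[
\|K\|_{\mathrm{op}}\one^\top K\one\le\tfrac12c^2D^{3/2},\qquad
\|K\|_F^2\le c^2D,\qquad
\max_i(K^2)_{ii}\,\|K\|_F^2\le c^4D^{3/2},
\]
where we used $(K^2)_{ii}\le\|K\|_{\mathrm{op}}k_{ii}$. Thus $B\le5c^2D^{3/2}$ and
$\Var U\le6c^2(qD)^{3/2}$. Chebyshev's inequality gives
$\Prob(U>-cqD/16)\le1536/\sqrt{qD}$, which proves (a).

(b) Drawing training rows \emph{with} replacement gives an honest table. Conditioned on
having no repeated index, it has the law of the actual table. That event has probability
$\prod_{i<n}(1-i/N)\ge e^{-n^2/N}$.
\end{proof}

For Theorem~\ref{thm:rank} we use the following case of the Wagner--Welzl theorem
\cite{wagner}: \emph{the convex hull of $n$ i.i.d.\ points with an absolutely continuous
law on $\R^{n-1}$ contains the origin with probability at most $2^{1-n}$.}

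\begin{proof}[Proof of Theorem~\ref{thm:rank}]
After conditioning, the $g_i=g(Z_i)$ are i.i.d. Let $L=\{c\in\R^n:\sum_ic_ig_i=0\}$, let
$M$ be the orthogonal projection onto $L$, and let the columns of the $n\times\rho$ matrix
$U$ be an orthonormal basis of $L^\perp$. For $\xi\sim N(0,I_n)$ and $x\in\R^\rho$ set
\[
\psi(x)=2^n\,\Prob_\xi\bigl(M\xi+Ux\in(0,\infty)^n\bigr).
\]
We show that $\E\psi(0)\le1$ and that $\psi(0)\ge\cert_{\mathrm{rank}}$.

\emph{(i) The expectation.} Let $A$ and $\Xi$ be independent standard Gaussian matrices
of sizes $(n-1)\times d$ and $(n-1)\times n$, and put $B=[Ag_1,\dots,Ag_n]$. Given $A$
and $\eta>0$, the columns of $B+\eta\Xi$ are i.i.d.\ and absolutely continuous. So
$\ker(B+\eta\Xi)$ meets $(0,\infty)^n$ with probability at most $2^{1-n}$.

If $\rho=n$, then $\psi(0)=0$. Fix $g_1,\dots,g_n$ with $\rho<n$. Almost surely
$\ker B=L$. Let $\Pi$ be the orthogonal projection onto the range of $B$. Then
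\[
\ker(B+\eta\Xi)=\ker\bigl(B+\eta\Pi\Xi+(I-\Pi)\Xi\bigr).
\]
As $\eta\to0$, the matrix on the right tends to $B+(I-\Pi)\Xi$. The kernel of this limit
is cut out of $L$ by $n-1-\rho$ independent Gaussian equations, so it is a uniformly
random line in $L$. In particular the limit has full rank, and the kernels converge. The
limiting line meets the open orthant with probability $2^{1-n}\psi(0)$. When it does, so
does $\ker(B+\eta\Xi)$ for all small $\eta$. Fatou's lemma gives $\E\psi(0)\le1$.

\emph{(ii) The lower bound.} If $\rho=0$, both sides equal one. Otherwise take any
$c\in L$ with positive coordinates, and let $J_c$ be its cost. Let $v$ have independent
coordinates distributed as $|N(0,1)|$. Then $\psi$ is the density of $U^\top v$ relative
to the standard Gaussian law $\gamma_\rho$, and it is log-concave by Pr\'ekopa's theorem
on marginals \cite{prekopa}. The vector $X=U^\top(c_iv_i)_{i\le n}$ has mean zero. By
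Jensen's inequality,
\[
\log\psi(0)\ge\E\log\psi(X)=\KL(X\,\|\,\gamma_\rho)-\KL(X\,\|\,U^\top v).
\]
By data processing, the last divergence is at most $\sum_i\KL(c_iv_i\,\|\,v_i)=J_c$. The
variational formula for relative entropy, with test function $-\frac34|x|^2$, gives
\[
\KL(X\,\|\,\gamma_\rho)\ge\frac\rho2\log\frac52-\frac34\,\E|X|^2,\qquad
\E|X|^2=\Bigl(1-\frac2\pi\Bigr)\sum_ih_ic_i^2,
\]
where the numbers $h_i=(UU^\top)_{ii}\in[0,1]$ sum to $\rho$. For $x>0$ one has
$x\le10\log\frac{10}9+10(x-1-\log x)$, so $\sum_ih_ic_i^2\le1.06\rho+20J_c$. Therefore
\[
\log\psi(0)\ge0.458\rho-0.273\,(1.06\rho+20J_c)-J_c\ge\rho/6-7J_c .
\]
Optimizing over $c$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harm}]
The vector $g(Z_i)$ is the projection of $x_i$ onto $\theta^\perp$, multiplied by the
nonzero number $\phat_i-y_i$. Hence $J=0$, $\log\cert_{\mathrm{rank}}=\rho/6$, and the
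$x_i$ span at most $\rho+1$ dimensions. The trace of the affine half-spaces on the sample
thus has VC dimension at most $\rho+2$.

We use the standard data-dependent uniform bound \cite[Section 3]{boucheron}: with
probability at least $1-\delta$, the empirical and true probabilities of all sets in a
class differ by at most $C'\sqrt{(v+\log(2/\delta))/n}$, where $v$ is the VC dimension of
the trace of the class on the sample. Applied to each outcome $j$, it bounds by
$\varepsilon$ the error on every set $\{x\in S,\ y=j\}$ with $S$ a half-space or all of
$\R^d$.

The set $\{\phat\ge\tau\}$ is of this kind or empty, which gives the claim for net
benefit. The empirical and true distribution functions of the score in class $j$ differ
by at most $2\varepsilon/\pi_j$. Concordance is $1$-Lipschitz in each of these in the
supremum norm, and $2\varepsilon/\pi_0+2\varepsilon/\pi_1=2\varepsilon/(\pi_0\pi_1)$.
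\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Let the $r_i\in[-1,1]$ be i.i.d.\ with variance $\sigma^2$ and characteristic function
$\varphi$. If $\sigma=0$, then $V=0$, so assume $\sigma>0$. The function
$f(x)=(\sin(\pi x/4)/(\pi x/4))^2$ is the characteristic function of the triangular
density on $[-\pi/2,\pi/2]$, whose height is $2/\pi$. For $u$ in that interval,
\[
|\varphi(u)|^2=\E\cos\bigl(u(r_1-r_2)\bigr)\le e^{-4\sigma^2u^2/\pi^2},
\]
since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Thus for $i\ne j$,
\[
\E[f(S)\mid r_i,r_j]\le\frac2\pi\int_{\R}e^{-2(n-2)\sigma^2u^2/\pi^2}\,du
=\sqrt{\frac{2\pi}{(n-2)\sigma^2}}=:b .
\]
Since $V=n^{-1}\sum_{i<j}(r_i-r_j)^2$, we get $\E[Vf(S)]\le(n-1)\sigma^2b$ and
$\E f(S)\le b$. By Cauchy--Schwarz, $\E[\sqrt Vf(S)]\le\sqrt{2\pi(n-1)/(n-2)}<3$.
\end{proof}

\section{The best honest explanation}
\label{app:exact}

To prove Theorem~\ref{thm:exact} we construct an honest law against which $\cert_k$ acts
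asymptotically as the likelihood ratio. Throughout, $n^2/d\to t$. Norms and inner
products of functions and kernels are those of $L^2$ for the law of $s$, and
$(f\otimes f)(s,s')=f(s)f(s')$.

\paragraph{Gaussian arrays.}
Let $u_i=(s_i,\beta_i)$ be i.i.d., with $s_i$ distributed as $s$ and $\beta_i$
unobserved. A \emph{finite kernel} is a fixed symmetric function
$G(u,u')=\sum_{l,l'}c_{ll'}\phi_l(u)\phi_{l'}(u')$, with finitely many bounded $\phi_l$.
Let $\bar G$ be obtained by replacing each $\phi_l$ with $\E[\phi_l\mid s]$. Given the
$u_i$, let the $n\times(d-1)$ matrix $W$, with rows $W_i$, have independent $N(0,I+A)$
columns, where $A_{ij}=G(u_i,u_j)/d$. The matrix $A$ has bounded rank and norm
$O(n/d)=O(d^{-1/2})$, so this makes sense for large $d$. Write $Q_G$ for the law of
$(s_i,W_i)_{i\le n}$.

\begin{lemma}[Expansions]
\label{lem:lan}
\leavevmode
\begin{enumerate}
\item[(a)] The total variation distance between $Q_G$ and $Q_{\bar G}$ tends to zero.
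\item[(b)] If $G$ depends only on $(s,s')$, put
$\Delta(G)=d^{-1}\sum_{i<j}G(s_i,s_j)\langle W_i,W_j\rangle$. Under $Q_0$,
\[
\log\frac{dQ_G}{dQ_0}=\Delta(G)-\frac t4\|G\|^2+o_P(1),\qquad
\Delta(G)\Rightarrow N\Bigl(0,\frac t2\|G\|^2\Bigr).
\]
\item[(c)] For any $w$ with $|w|\le1$, and $k$ formed from $w$ as in
Theorem~\ref{thm:exact}, under $Q_0$,
\[
\log\cert_k=-\Delta(w\otimes w)-\frac t4\|w\|^4+o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d'=d-1$. Let $L_A$ be the likelihood ratio of $d'$ independent $N(0,I+A)$ columns
to standard ones, and let $\E_0$ denote expectation over standard columns.

(a) Gaussian integration gives, uniformly in the $u_i$,
\[
\E_0[L_AL_{A'}]=\det(I-AA')^{-d'/2}=\exp\bigl(\tfrac d2\tr AA'+o(1)\bigr).
\]
Expand the squared $L^2(Q_0)$ distance between the densities of $Q_G$ and $Q_{\bar G}$.
It is a combination, with coefficients $1,-2,1$, of expectations of this expression. In
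each, $A$ and $A'$ come from $G$ or $\bar G$, with copies of the $\beta_i$ that are
independent given the $s_i$. The quantity $d\tr AA'$ is bounded, and by the law of large
numbers it tends in probability to $t\|\bar G\|^2$ in all three cases. The distance
therefore tends to zero.

(b) Let $Y=WW^\top-d'I$. Under $Q_0$ and given the $s_i$, for symmetric $B$ the variable
$\tr BY$ is centered with variance $2d'\tr B^2$. Hence
\begin{align*}
\log L_A&=-\tfrac{d'}2\log\det(I+A)+\tfrac12\tr\bigl[(I-(I+A)^{-1})WW^\top\bigr]\\
&=\tfrac12\tr AY-\tfrac{d'}4\tr A^2+o_P(1),
\end{align*}
and $d'\tr A^2\to t\|G\|^2$. The off-diagonal part of $\frac12\tr AY$ is $\Delta(G)$, and
the diagonal part has variance $O(n/d)$. Given the $s_i$, the variable $\frac12\tr AY$ is
a sum of $d'$ i.i.d.\ centered terms with fourth moments $O(d^{-2})$ and total variance
$\frac{d'}2\tr A^2$. Lyapunov's central limit theorem applies.

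(c) Under $Q_0$, the cosines $c_{ij}$ between $W_i$ and $W_j$, for $i<j$, are pairwise
independent. They are independent of the lengths $|W_i|$ and of the $s_i$. They have
mean zero, variance $1/d'$ and fourth moment $O(d^{-2})$. Consequently, in probability,
$\max_{i<j}|k_{ij}|\to0$ and $\sum_{i<j}k_{ij}^2\to\frac t2\|w\|^4$. Moreover
\[
\sum_{i<j}k_{ij}-\Delta(w\otimes w)=\sum_{i<j}w(s_i)w(s_j)\,c_{ij}\Bigl(1-\frac{|W_i||W_j|}{d}\Bigr)
\]
has second moment $O(n^2/d^2)$. Now expand $\log(1-k_{ij})$ to second order.
\end{proof}

Since $\Delta$ is linear, the convergence in (b) holds jointly for several kernels. Le
Cam's first and third lemmas \cite[Chapter 6]{vaart} then show that $Q_G$ is contiguous
to $Q_0$, so the $o_P(1)$ terms carry over, and that under $Q_G$,
\begin{equation}
\label{eq:third}
\Delta(G')\Rightarrow N\bigl(\tfrac t2\langle G,G'\rangle,\ \tfrac t2\|G'\|^2\bigr).
\end{equation}

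\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\bar m(s)=\E[m\mid s]$ and $h(s,s')=\bar m(s)\bar m(s')-a^2$. We also regard $h$ as
an integral operator.

\emph{(i) The contaminated law.} Let $\mathbf m=(m_1,\dots,m_n)^\top$. Given $\mathbf m$,
the $d$ coordinates of $(\theta,z_1,\dots,z_n)$ are i.i.d.\ centered Gaussian vectors. In
each coordinate,
\[
\Var\theta=1/d,\qquad \Cov(z_i,\theta)=m_i/d,\qquad \Cov(z_i,z_j)=\delta_{ij}+a^2/d .
\]
So $\theta$ is independent of $\mathbf m$. Given both, the matrix with rows
$z_i-m_i\theta$ has independent $N(0,\Gamma)$ columns, where
\begin{equation}
\label{eq:gamma}
\Gamma=I+d^{-1}\bigl(a^2\one\one^\top-\mathbf m\mathbf m^\top\bigr).
\end{equation}
Use an orthonormal basis that depends measurably on $\theta$ and begins with
$\theta/|\theta|$, so that $z_i=(s_i,W_i)$. Given $(\theta,\mathbf m)$, the vector
$(s_i)\sim N(|\theta|\mathbf m,\Gamma)$ is independent of $W$. Its relative entropy from
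$N(\mathbf m,I)$ is $O(n(|\theta|-1)^2+n^2/d^2)=o_P(1)$. Now apply
Lemma~\ref{lem:lan}(a) with $\beta_i=m_i$. Up to $o(1)$ in total variation, the array
$(s_i,W_i)$ has law $Q_{-h}$ and is independent of $\theta$ and the labels. In all laws
below, $\theta$ and the labels are adjoined independently with their original
distribution, and we omit them from the notation.

\emph{(ii) The variational problem.} We have
$\mathcal F(w)=\langle w,hw\rangle-\frac12\|w\|^4$. This is weakly upper semicontinuous
on the weakly compact set $\{|w|\le1\}$, so a maximizer $w$ exists. Define the bounded
function $f$ and the number $\omega$ by
\[
f=hw-\|w\|^2w,\qquad \omega=\E|f(s)| .
\]
The first-order condition says that $\langle f,w'-w\rangle\le0$ whenever $|w'|\le1$.
Taking $w'=\sgn f$ gives $\langle f,w\rangle=\omega$, that is,
\begin{equation}
\label{eq:kkt}
\langle w,hw\rangle=\|w\|^4+\omega .
\end{equation}
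By Lemma~\ref{lem:lan}(c) and \eqref{eq:third},
$\log\cert_k\Rightarrow N(\frac t2\mathcal F(w),\frac t2\|w\|^4)$; this holds for any
$w$ with $|w|\le1$. At the maximizer, \eqref{eq:kkt} gives
$\mathcal F(w)\ge\frac12\|w\|^4$. Part (a) follows.

\emph{(iii) A positive remainder.} We claim that
\[
R=w\otimes w+\omega^{-1}f\otimes f-h
\]
is positive semidefinite, the middle term being omitted if $\omega=0$. Suppose $w=0$.
Then $\mathcal F(\eta v)\le0$ for bounded $v$ and small $\eta$, which forces
$\langle v,hv\rangle\le0$, as required.

Suppose $w\ne0$, so that $\langle w,hw\rangle>0$. The form $h$ is nonpositive on the
hyperplane $\bar m^\perp$, so it is not positive definite on any two-dimensional
subspace. It is therefore nonpositive on the $h$-orthogonal complement of $w$. Hence,
for every $v$,
\[
\langle v,hv\rangle\le\frac{\langle v,hw\rangle^2}{\langle w,hw\rangle}
=\frac{\bigl(\|w\|^2\langle v,w\rangle+\langle v,f\rangle\bigr)^2}{\|w\|^4+\omega}
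\le\langle v,w\rangle^2+\frac{\langle v,f\rangle^2}{\omega},
\]
by Cauchy--Schwarz. This proves the claim. The range of $R$ lies in the span of
$1,\bar m,w,f$, so $R=\sum_lv_l\otimes v_l$ for finitely many bounded functions $v_l$.

\emph{(iv) An honest law.} Suppose $\omega>0$. Put $b=\sup|f|$ and
$N'=\lfloor\omega d/b^2\rfloor$. First draw a population. It consists of independent
vectors $\chi_l\sim N(0,I_{d-1}/d)$ and, independently, vectors
$\zeta_1,\dots,\zeta_{N'}\in\R^{d-1}$. The matrix with rows $\zeta_j$ has independent
centered Gaussian columns with covariance
\[
I_{N'}-\frac{b^2}{\omega d}\one\one^\top ,
\]
which is positive semidefinite by the choice of $N'$.

Then draw the rows independently. For row $i$, draw $s_i$ with the law of $s$, and
$\beta_i\in\{0,\sgn f(s_i)\}$ with $\E[\beta_i\mid s_i]=f(s_i)/b$. Draw an index $j_i$
uniformly from $\{1,\dots,N'\}$ and a vector $\epsilon_i'\sim N(0,I_{d-1})$, and set
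\[
W_i=\beta_i\zeta_{j_i}+(1-|\beta_i|)\,\epsilon_i'+\sum_lv_l(s_i)\chi_l .
\]
Call the resulting law $H$. Given $\theta$ and the population, the rows are i.i.d., so
$H$ is honest.

Let $\mathcal N$ be the event that the indices $j_i$ with $\beta_i\ne0$ are distinct.
There are $n_1=(1+o_P(1))\,n\omega/b$ such indices, so in probability
\[
H\bigl(\mathcal N\mid (s_i,\beta_i)_{i\le n}\bigr)=\prod_{i<n_1}(1-i/N')\longrightarrow e^{-t\omega/2}.
\]
Given the $(s_i,\beta_i)$ and $\mathcal N$, the matrix $W$ has exactly the conditional
law that defines $Q_G$, for $G=R-b^2\omega^{-1}\beta\otimes\beta$. For this kernel
$\bar G=w\otimes w-h$. By Lemma~\ref{lem:lan}(a),
\begin{equation}
\label{eq:mimic}
H(\,\cdot\,\cap\mathcal N)-e^{-t\omega/2}\,Q_{w\otimes w-h}\longrightarrow0
\quad\text{in total variation.}
\end{equation}
If $\omega=0$, take every $\beta_i=0$ and omit the $\zeta_j$. Then \eqref{eq:mimic} holds
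with $\mathcal N$ the sure event.

\emph{(v) The likelihood ratio is the product.} Let
$\Lambda=e^{t\omega/2}\,dQ_{-h}/dQ_{w\otimes w-h}$. By Lemma~\ref{lem:lan}(b), then
\eqref{eq:kkt}, then Lemma~\ref{lem:lan}(c),
\begin{align*}
\log\Lambda&=\tfrac t2\omega-\Delta(w\otimes w)+\tfrac t4\|w\|^4-\tfrac t2\langle w,hw\rangle+o_P(1)\\
&=-\Delta(w\otimes w)-\tfrac t4\|w\|^4+o_P(1)\;=\;\log\cert_k+o_P(1).
\end{align*}
This holds under $Q_0$, and by contiguity under $Q_{-h}$. Let $\cert'$ be a certificate.
Fix $0<c'<c$ and $M<\infty$, and put $\mathcal A=\{\cert'\ge c'\Lambda,\ \Lambda\le M\}$.
Since $\Lambda\one_{\mathcal A}$ is bounded, \eqref{eq:mimic} gives
\[
Q_{-h}(\mathcal A)=e^{-t\omega/2}\,\E_{Q_{w\otimes w-h}}[\Lambda\one_{\mathcal A}]
\le\E_H[\Lambda\one_{\mathcal A}]+o(1)\le\frac{\E_H\cert'}{c'}+o(1)\le\frac1{c'}+o(1).
\]
Under $Q_{-h}$, the variable $\Lambda$ is tight and $\cert_k/\Lambda\to1$ in probability.
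Letting $M\to\infty$ and $c'\uparrow c$ proves part (b) under $Q_{-h}$. Step (i)
transfers it to the contaminated law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
(i) For constant $m$, $\mathcal F(w)=\nu(\E w)^2-\frac12(\E w^2)^2$. By Jensen's
inequality a constant $w$ is optimal. Maximizing $\nu x-x^2/2$ over $x=w^2\in[0,1]$ gives
the table. If $\nu\le0$, then \eqref{eq:gamma} shows that, given $\theta$, the $z_i$ have
the joint law of $m\theta+\chi+\epsilon_i'$. Here $\chi\sim N(0,|\nu|I_d/d)$, and the
$\epsilon_i'$ are independent standard Gaussian vectors. These rows are i.i.d.\ given
$(\theta,\chi)$.

(ii) Since $\Cov(\bar m(s),s)=\Var m>0$, the function $\bar m$ is not constant. For small
$\eta>0$, the choice $w=\eta(\bar m-\E m)$ is admissible and gives
$\mathcal F(w)=(\eta^2-\eta^4/2)(\Var\bar m)^2>0$.
\end{proof}

\end{document}
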